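\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Bopt}{\underline{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Far Is Chunk-LRU from Optimal?\\
A Sharp Factor of 3 for Convex Audience Retention\\ under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache that knows the popularity and the audience retention rate of every video minimizes core network traffic by waterfilling. Chunk-LRU knows neither, and we determine how much it can lose. We consider independent requests, viewers who watch a random prefix, and byte-sized chunks, with recency ties broken in favor of earlier bytes. We first solve this model exactly, without Che's approximation: chunk-LRU generates the same traffic as waterfilling applied to popularities divided by independent exponential variables. We then prove that, if the retention rates are convex and decrease continuously to zero, this traffic is at most $3$ times the optimum, for all popularities, video sizes and cache sizes. The constant $3$ is sharp, whereas no constant exists when videos are watched entirely. For an arbitrary retention rate, an explicit index determines the worst-case ratio up to universal constants. In the convex case, ranking bytes by their $K$-th last request ($K\ge2$) gives a ratio of at most $1+2/(K-1)$. Finally, for adversarial sequences of videos and independent watch-times of bounded density, the normalized traffic of chunk-LRU is at most of the order of the square root of that of a clairvoyant cache, and this order is attained.
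\end{abstract}

\section{Introduction}

Video caches are placed close to the users in order to relieve the core network. Since most viewers leave before the end, the bytes of a video are requested at different rates, and it pays to store only some of them. The \emph{audience retention rate}, namely the fraction of viewers who reach each instant of a video, describes these rates.

Maggi, Gkatzikis, Paschos and Leguay \cite{maggi} asked how much traffic partial caching can save, and whether a practical algorithm can obtain that saving. They settled the first question with a waterfilling allocation, which requires the popularity of each video. For the second one they proposed chunk-LRU, which applies the Least Recently Used rule to chunks. They evaluated it through Che's approximation and compared it numerically with waterfilling under a Zipf law. The distance between the two policies was left without a bound.

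The theory of whole-file caching suggests that no general bound exists. If many popular files just fill the cache, then each unpopular request starts a long cascade of LRU misses, and the ratio to the optimum can be arbitrarily large. We show that viewing abandonment changes this picture. Even the most popular video now contains bytes that are seldom watched. LRU evicts those first, and the cascade dies out.

In this paper we make this effect quantitative by answering three questions: $i$) \textit{For which retention rates is chunk-LRU within a constant factor of the optimum, whatever the popularities, and what is the constant?} $ii$) \textit{Can a recency-based policy bring this factor arbitrarily close to one?} $iii$) \textit{What remains true when popularity changes arbitrarily over time?}

\subsection{Related Work}

Prefix caching was proposed in \cite{sen}, and the loss due to a finite number of chunks in a static allocation was bounded in \cite{wang}. Our model and benchmark come from \cite{maggi}, which is the closest work. The retention rate has since been used in coded caching \cite{yang}.

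LRU is usually evaluated through the characteristic time approximation \cite{fagin,che}, justified for large caches in \cite{fricker,jiang}. For whole files, the exact stationary order of LRU is that of independent exponential clocks \cite{fill}. Our Theorem~\ref{th:exact} extends this classical fact to the dependent requests for the bytes of a video. Its form recalls the perturbed leader rule of online learning \cite{kalai}.

Distribution-free comparisons of paging policies go back to \cite{franaszek}. Constant ratios between LRU and the static optimum are known for specific popularity laws: for Zipf laws with exponent above one, the large-cache ratio is at most about $1.78$ \cite{jelenkovic}. For a general law, Kumar et al.\ \cite{kumar} recently proved that LRU is $O(\mc H^3)$-competitive against the offline optimum, where the subset entropy $\mc H$ of the law can be logarithmic in the cache size. A logarithmic loss is unavoidable for every online policy \cite{fiat}. Ranking items by their $K$-th last request is the LRU-$K$ rule of \cite{oneil}. Related rules approach the static optimum for Zipf laws \cite{pac}, or for a fixed law under Che's approximation \cite{martina}. Our bounds differ in that they restrict the viewing behavior and are uniform in the popularity law.

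On adversarial sequences, the competitive ratio of LRU is linear in the cache size \cite{sleator}, also for prefix requests \cite{wu}. Better guarantees hold for most cache sizes \cite{young}, or when the adversary must randomize the requested item \cite{kp}. In Section~\ref{sec:adv} the adversary controls both the cache size and the requested video. Only the watch-time is random, in the spirit of smoothed analysis \cite{spielman}.

To our knowledge, no constant-factor guarantee valid for all popularities was available for chunk-LRU.

\subsection{Main contributions}

We first replace Che's approximation with an exact formula, and then use it to compare chunk-LRU with waterfilling. Unless stated otherwise, requests are independent and chunks are infinitesimal. The policy is specified in Section~\ref{sec:policy}.

\begin{itemize}
\item We show that, for all retention rates, chunk-LRU has the miss probabilities of waterfilling with randomly perturbed popularities (Theorem~\ref{th:exact}).
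\item If each retention rate $R_i$ decreases continuously to zero and $R_i^\gamma$ is convex, with $\gamma\ge1$, we prove that the ratio to the optimum is at most $\gamma+2$. This is sharp for every $\gamma$ (Theorem~\ref{th:sharp}).
\item For every retention rate $R$, we show that the worst-case ratio lies between $\Gamma/10$ and $\Gamma+2+\ln(1+\Gamma)$, for an explicit index $\Gamma=\Gamma(R)$. This characterizes the retention rates that admit a guarantee (Theorem~\ref{th:general}). A finite index also gives a constant ratio to the clairvoyant optimum (Corollary~\ref{cor:off}).
\item Under the assumption of Theorem~\ref{th:sharp}, we prove that remembering $K\ge2$ requests gives a ratio of at most $1+(\gamma+1)/(K-1)$ (Theorem~\ref{th:K}), and we bound the further loss due to finite chunks (Corollary~\ref{cor:chunks}).
\item For adversarial video requests and watch-times of bounded density, we prove a square-root law that is tight in order (Theorem~\ref{th:adv}).
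\end{itemize}

\section{System Model}

We follow the model of \cite{maggi}. The catalog is $\mc M=\{1,\dots,M\}$, video $i$ has size $S_i$, and there is one cache of size $C>0$. Except in Section~\ref{sec:adv}, requests obey the Independent Reference Model (IRM): they form independent Poisson processes of intensities $p_i>0$. Traffic is the expected volume retrieved from the core network per unit time, which is the traffic per request if $\sum_ip_i=1$. Traffic ratios do not depend on this normalization, so we do not impose it.

\subsection{Viewing Abandonment and Optimal Partial Caching}

Each viewer of video $i$ watches a prefix $[0;b)$, where the watch-time $b\in[0;1]$ is drawn independently of everything else. The audience retention rate is $R_i(\tau)=\Pr(b>\tau)$, and we assume that it is not identically zero.

A \emph{byte} is a pair $z=(i,\tau)$. Volumes are measured by $dz=S_i\,d\tau$, and byte $z$ is requested at rate $r(z)=p_iR_i(\tau)$. We discard the bytes with $r(z)=0$. We call $d$ the volume of the remaining bytes minus $C$, and we assume $d>0$, since otherwise everything fits in the cache. Let
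\[
\varphi_i(u)=\mathrm{vol}\{z\text{ in video }i:\ r(z)\le u\},\qquad
\psi_i(u)=\int_{(0;u]} x\,d\varphi_i(x).
\]
Thus, leaving out the bytes of video $i$ with rate at most $u$ frees a volume $\varphi_i(u)$ and generates a traffic $\psi_i(u)$.

\emph{Waterfilling} \cite{maggi} stores the volume $C$ of bytes with the highest rates. Within a video we break ties in favor of earlier bytes, so that it stores prefixes. We denote its traffic by $\Bopt$. Under the IRM the next request is independent of the cache content, hence no online policy generates less traffic than $\Bopt$.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
$p_i,\ S_i,\ R_i$ & popularity, size and retention rate of video $i$\\
$C,\ d$ & cache size, and volume that does not fit in the cache\\
$r(z)$ & request rate of byte $z$\\
$\varphi_i(u),\ \psi_i(u)$ & volume and traffic of the bytes of video $i$ with rate at most $u$\\
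$\Bopt$ & traffic of optimal partial caching (waterfilling)\\
$B_K$ & stationary traffic of chunk-LRU-$K$; $K=1$ is chunk-LRU\\
$B_{\mathrm{off}}$ & traffic of the clairvoyant optimum\\
$\Gamma(R)$ & saturation index of $R$, see \eqref{eq:Gamma}\\
\hline
\end{tabular}
\caption{Main notation}
\end{table}

\subsection{The Cache Policy}\label{sec:policy}

We consider the following family of policies, indexed by an integer $K\ge1$.

\medskip
\noindent\rule{\linewidth}{0.4pt}\\
\textbf{chunk-LRU-$K$ Algorithm}\\[-6pt]
\rule{\linewidth}{0.4pt}

\noindent\textbf{Step 1}: When a viewer arrives, retrieve from the core network the bytes of the watched prefix that are not in the cache.

\noindent\textbf{Step 2}: Record the arrival time for all bytes of the watched prefix. The \emph{age} of a byte is the time elapsed since its $K$-th last request, and is infinite if there is no such request.

\noindent\textbf{Step 3}: Rank the bytes of finite age from the youngest to the oldest, breaking ties in favor of earlier bytes. Keep the first ones, up to volume $C$.\\[-6pt]
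\rule{\linewidth}{0.4pt}
\medskip

A byte that is not requested never gains rank, so Step 3 generates no traffic. The policy uses neither $p_i$ nor $R_i$, and it stores a prefix of each video. For $K\ge2$ it also keeps request times for bytes outside the cache. We call $B_K$ its stationary traffic. For $K=1$ we obtain chunk-LRU with infinitesimal chunks and no tail drop.

\begin{remark}
We treat a view as one instantaneous request and, among equally recent bytes, we evict from the end, as leaf-LRU does in prefix caches \cite{wu}. The description in \cite{maggi} updates recency packet by packet, although its approximate formulas do not depend on the order within a view. All our results refer to the convention above.
\end{remark}

\section{Exact Performance of Chunk-LRU}

The ages of the bytes of a video are dependent, and they involve an unbounded number of past viewers. Nevertheless, one random variable per video is enough to compute the traffic.

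\begin{theorem}\label{th:exact}
Assume the IRM, with arbitrary retention rates. Let $X_1,\dots,X_M$ be independent with density $x^{K-1}e^{-x}/(K-1)!$. The stationary probability that chunk-LRU-$K$ stores a given byte equals the probability that waterfilling stores it when each popularity $p_i$ is replaced by $p_i/X_i$. In particular, if the $\varphi_i$ are continuous, then
\begin{equation}\label{eq:exact}
B_K=\E\sum_{i\in\mc M}\psi_i(\sigma X_i),\qquad\text{where $\sigma=\sigma(X)$ solves}\quad\sum_{i\in\mc M}\varphi_i(\sigma X_i)=d.
\end{equation}
\end{theorem}

In the same notation, the optimum is
\begin{equation}\label{eq:opt}
\Bopt=\sum_{i\in\mc M}\psi_i(\mu),\qquad\text{where}\quad\sum_{i\in\mc M}\varphi_i(\mu)=d.
\end{equation}
Hence waterfilling cuts all videos at one water level $\mu$, while chunk-LRU-$K$ cuts video $i$ at the noisy level $\sigma X_i$. Che's approximation amounts to replacing $\sigma$ by a constant $1/t_C$ for which the constraint in \eqref{eq:exact} holds on average.

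\section{Performance Limits of Chunk-LRU}

\subsection{Convex Retention Rates}

For $\gamma\ge1$ we consider the following condition:
\begin{equation}\label{eq:cond}
R_i\text{ is continuous on }[0;1],\quad R_i(1)=0,\quad R_i^\gamma\text{ is convex},\qquad\forall\,i\in\mc M.
\end{equation}
The curves may differ from one video to another. With $\gamma=1$ the condition covers every non-increasing abandonment density $\pi_i=-R_i'$, including the truncated exponential model of \cite{maggi} with positive parameter. Any positive and continuously differentiable density on $[0;1]$ satisfies it once $\gamma\ge1+\max_\tau R_i\pi_i'/\pi_i^2$. We can now state our main result.

\begin{theorem}\label{th:sharp}
Assume the IRM and condition \eqref{eq:cond}. For all popularities, video sizes and cache sizes,
\[
B_1\le(\gamma+2)\,\Bopt.
\]
For each $\gamma\ge1$ the constant is the best possible, even if all videos have the same size and the same retention rate $R(\tau)=(1-\tau)^{1/\gamma}$. In particular, for $\gamma=1$ the worst-case ratio is exactly $3$.
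\end{theorem}

For instance, the curve $(1-\tau)^{2/3}$ has the average watch-time of $60\%$ reported in \cite{maggi}, and its worst-case ratio is exactly $3.5$.

The proof subtracts a constant $c$ from all request rates, stopping at zero. At $c=\mu$ the requested bytes fit in the cache and both policies generate no traffic. As $c$ returns to $0$, we show that the traffic of chunk-LRU grows at most $\gamma+2$ times as fast as the optimal one.

\begin{remark}\label{rem:che}
On the catalogs that approach the ratio $3$, Che's approximation predicts a ratio tending to $2$, although the cache holds arbitrarily many videos. A large cache therefore does not ensure a small \emph{relative} error on the traffic.
\end{remark}

\subsection{General Retention Rates}

We now drop every assumption on the shape of $R$. The function $m_R(t)=\int_0^1R(\tau)e^{-tR(\tau)}d\tau$ is the expected portion of a video that a viewer is the first to watch, after a Poisson number of earlier viewers with mean $t$. We call \emph{saturation index} its largest logarithmic rate of decay:
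\begin{equation}\label{eq:Gamma}
\Gamma(R)=\sup_{t>0}\frac{-t\,m_R'(t)}{m_R(t)}
=\sup_{t>0}\ t\,\frac{\int_0^1R^2e^{-tR}d\tau}{\int_0^1R\,e^{-tR}d\tau}.
\end{equation}
Since $m_R$ is integrable over $(0;\infty)$, we always have $\Gamma(R)\ge1$.

\begin{theorem}\label{th:general}
Assume the IRM.
\begin{itemize}
\item[(a)] If $\Gamma(R_i)\le\Gamma<\infty$ for all $i\in\mc M$, then for all popularities, video sizes and cache sizes,
\[
B_1\le\big(\Gamma+2+\ln(1+\Gamma)\big)\,\Bopt.
\]
\item[(b)] For any retention rate $R$, the supremum of $B_1/\Bopt$ over cache sizes and over catalogs of unit-size videos with retention rate $R$ is at least $\Gamma(R)/10$.
\end{itemize}
Hence this supremum is finite if and only if $\Gamma(R)<\infty$.
\end{theorem}

If the watch-time has a density between two positive constants $\pi_{\min}$ and $\pi_{\max}$, then the substitution $u=R(\tau)$ gives $\Gamma(R)\le2\pi_{\max}/\pi_{\min}$. Under \eqref{eq:cond} we have $\Gamma(R_i)\le\gamma+1$ by Lemma~\ref{lem:cheb} in the Appendix, so Theorem~\ref{th:sharp} shows that the leading term in (a) cannot be improved.

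On the other hand, $\Gamma(R)=\infty$ whenever the positive values of $R$ are bounded away from zero. This is the case for whole-file requests, and more generally if a positive fraction of viewers reaches the very last byte. For such curves no constant ratio holds over all popularities.

\subsection{Comparison with a Clairvoyant Cache}

Let $B_{\mathrm{off}}$ be the lowest long-run expected traffic of a policy that knows all future requests and watch-times, as in \cite{belady}. It may decline to store a retrieved byte, and it pays for any byte that it prefetches.

\begin{corollary}\label{cor:off}
Under the assumptions of Theorem~\ref{th:general}(a), we have $\Bopt\le e(\Gamma+1)B_{\mathrm{off}}$, hence $B_1=O(\Gamma^2)\,B_{\mathrm{off}}$. If \eqref{eq:cond} holds with $\gamma=1$, then $\Bopt\le2B_{\mathrm{off}}$ and $B_1\le6B_{\mathrm{off}}$.
\end{corollary}

Thus, for these retention rates, the logarithmic gap between online and offline whole-file caching \cite{fiat,kumar} disappears.

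\section{Approaching the Optimum without Knowing Popularity}

\subsection{Benefits of a Longer Request History}

The variables $X_i/K$ in Theorem~\ref{th:exact} concentrate around $1$ as $K$ grows. Under \eqref{eq:cond} this yields convergence to the optimum at a speed that does not depend on the catalog.

\begin{theorem}\label{th:K}
Assume the IRM and condition \eqref{eq:cond}, and let $K\ge2$. For all popularities, video sizes and cache sizes,
\[
B_K\le\Big(1+\frac{\gamma+1}{K-1}\Big)\Bopt.
\]
For $R(\tau)=1-\tau$ the worst-case ratio is at least $1+1/K$. If instead all videos are watched entirely, then $B_K/\Bopt$ is unbounded for each fixed $K$.
\end{theorem}

\subsection{Finitely Many Chunks}

As in \cite{maggi}, split video $i$ at points $0=x_{i,0}<\dots<x_{i,N}=\nu_i<1$ and never cache the tail $[\nu_i;1]$, whose bytes are retrieved on demand. A viewer who enters one of the first $N$ chunks requests all of it. Chunks are ranked as in Section~\ref{sec:policy}, and the cache keeps the longest initial segment of the ranking that fits. Let $\Delta$ be the size of the largest of these chunks.

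\begin{corollary}\label{cor:chunks}
Assume the IRM and condition \eqref{eq:cond}. Let $\lambda>1$ be such that $R_i(x_{i,k-1})\le\lambda R_i(x_{i,k})$ for all $i$ and $1\le k\le N$. With a cache of size $C+\Delta$, the traffic of the finite-chunk policy is at most
\[
\lambda^{\gamma+2}B_K+\sum_{i\in\mc M}p_iS_i\int_{\nu_i}^1R_i(\tau)\,d\tau,
\]
where $K\ge1$ and $B_K$ refers to cache size $C$.
\end{corollary}

This suggests cutting a new chunk each time the audience has shrunk by a factor $\lambda$. The tail term is then at most $\lambda^{-N}\sum_ip_iS_i$. The split depends only on retention and the replacement rule only on recency, which gives a quantitative form to the separation between chunking and popularity estimation envisaged in \cite{maggi}.

\section{Arbitrary Request Sequences}\label{sec:adv}

We finally remove the IRM. An adversary issues $n$ requests and may choose each video as a function of the whole past. The watch-time is then drawn independently from the law of that video. Caches start empty. Let $T_{\mathrm{cLRU}}$ and $T_{\mathrm{off}}$ be the expected total traffic of chunk-LRU ($K=1$) and of the clairvoyant optimum. Let $V$ be the expected sum, over the $n$ requests, of the full size of the requested video.

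With complete views, cycling over $C+1$ unit-size videos gives $T_{\mathrm{cLRU}}=V$, while $T_{\mathrm{off}}/V$ is of order $1/C$ in the long run. Random abandonment rules out such a collapse.

\begin{theorem}\label{th:adv}
Assume that the watch-time of each video has a density bounded by $\kappa$. For all video sizes, cache sizes and adversaries,
\[
\frac{T_{\mathrm{cLRU}}}{V}\le12\sqrt{\kappa\,\frac{T_{\mathrm{off}}}{V}}.
\]
With uniform watch-times, there are instances with $T_{\mathrm{off}}/V$ arbitrarily small and $T_{\mathrm{cLRU}}/V\ge0.7\sqrt{T_{\mathrm{off}}/V}$.
\end{theorem}

\section{Conclusions}

We studied whether the gain of optimal partial caching can be obtained without knowing video popularity. Under independent requests, the answer for chunk-LRU is governed by the retention rate. The loss is bounded exactly when the saturation index is finite. For convex curves that decrease continuously to zero, the worst-case loss is a factor $3$, and a history of $K$ requests reduces it to $1+\Theta(1/K)$. Abandonment therefore does more than free cache space, since it also protects LRU from its worst behavior.

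We have not determined the sharp constant for $K\ge2$, nor the one against the clairvoyant optimum. Views of positive duration that overlap in time are also left for future study.

\section{Appendix}

Throughout, $X$ denotes a variable with the same law as the $X_i$. It is a standard exponential when $K=1$.

\subsection{Proof of Theorem \ref{th:exact}}

\begin{proof}
Give each request for video $i$ a \emph{level}, uniform on $(0;p_i)$, and let it watch the bytes of video $i$ whose rate exceeds that level. This reproduces the law of the watch-time. Add dummy requests with levels above $p_i$, which watch nothing. The pairs (elapsed time, level) of the past requests then form independent Poisson processes of unit intensity on $(0;\infty)^2$, one per video.

Let $A_z$ be the age of byte $z$, and let $D_j(t)$ be the volume of the bytes of video $j$ with age greater than $t$. We write $D=\sum_jD_j$ and $D_{-i}=D-D_i$. For $z$ in video $i$, let $v(z)$ be the volume of the bytes that follow $z$ in that video. Ages are non-decreasing along a video, and almost surely different videos have no ties. Hence the volume ranked behind $z$ is $v(z)+D_{-i}(A_z)$, and $z$ is outside the cache when this is less than $d$. Since $A_z$ is independent of the process $D_{-i}$,
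\begin{equation}\label{eq:P}
\Pr(z\text{ is not cached}\mid A_z=t)=P_t(z):=\Pr\big(v(z)+D_{-i}(t)<d\big).
\end{equation}

The age $A_z$ has the law of $X_i/r(z)$. A byte of video $j$ has age greater than $t$ exactly when its rate is at most the $K$-th lowest level among the points of video $j$ with elapsed time at most $t$. This level has the law of $X_j/t$, so $D_j(t)$ has the law of $\varphi_j(X_j/t)$. By independence,
\[
\Pr(z\text{ is not cached})=\Pr\Big(v(z)+\sum_{j\ne i}\varphi_j\big(X_j\,r(z)/X_i\big)<d\Big).
\]
The quantity compared with $d$ is the volume that waterfilling ranks behind $z$ under the popularities $p_j/X_j$. This proves the first claim.

Poisson arrivals see the stationary cache, so $B_K=\int r(z)\Pr(z\text{ is not cached})\,dz$. If the $\varphi_i$ are continuous, then the perturbed waterfilling leaves out, up to a null set, the bytes of video $i$ with $r(z)\le\sigma X_i$. This gives \eqref{eq:exact}.
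\end{proof}

\subsection{Auxiliary Facts}

The first lemma is a case of Chebyshev's association inequality.

\begin{lemma}\label{lem:cheb}
If $q:(0;\infty)\to[0;\infty)$ is non-increasing, then $\E[X^{\gamma+1}q(X)]\le(K+\gamma)\,\E[X^\gamma q(X)]$.
\end{lemma}

\begin{proof}
Let $a=K+\gamma$, so that $\E X^{\gamma+1}=a\,\E X^\gamma$. Monotonicity gives $xq(x)+aq(a)\le aq(x)+xq(a)$. Multiply by $x^\gamma$ and take expectations.
\end{proof}

The second one is the easy half of the usual large-cache limit \cite{fagin}. We use it only for lower bounds.

\begin{lemma}\label{lem:copy}
Fix a catalog and a cache size $C$, and define $t_C$ by $\int\Pr(X>r(z)t_C)\,dz=d$. With $n$ copies of each video and a cache of size $nC$, the optimal traffic is at most $n\Bopt$, and the traffic $B_K^{(n)}$ of chunk-LRU-$K$ satisfies
\[
\liminf_{n\to\infty}B_K^{(n)}/n\ge\int r(z)\Pr(X>r(z)t_C)\,dz.
\]
\end{lemma}

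\begin{proof}
Copying the optimal allocation gives the first claim. For $t>t_C$, the law of large numbers shows that $D_{-i}(t)/n$ converges in probability to $\int\Pr(X>rt)\,dz<d$. Hence $P_t(z)\to1$, and the second claim follows from \eqref{eq:P} and Fatou's lemma.
\end{proof}

We also record two consequences of \eqref{eq:cond}. The convex function $(p_iR_i)^\gamma$ decreases strictly until it vanishes. Inverting it gives $\varphi_i(u)=\Phi_i(u^\gamma)$, where $\Phi_i$ is bounded, continuous, concave and non-decreasing, with $\Phi_i(0)=0$. Thus $\varphi_i$ is absolutely continuous and
\begin{equation}\label{eq:mono}
\varphi_i'(u)/u^{\gamma-1}\ \text{ is non-increasing on }(0;\infty).
\end{equation}
Moreover, $s\mapsto\sum_i\varphi_i(sX_i)$ increases strictly until it reaches $C+d$, so $\sigma(X)$ is unique. It is non-increasing in each coordinate and homogeneous of degree $-1$. Writing $\sigma(X)X_i=\sigma(X/X_i)$, we obtain:
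\begin{equation}\label{eq:sigma}
\text{as $X_i$ increases, $\sigma$ does not increase and $\sigma X_i$ does not decrease.}
\end{equation}

\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
Here $K=1$. Let $\varphi=\sum_i\varphi_i$. Integrating by parts in \eqref{eq:opt} and using \eqref{eq:exact}, the upper bound reads
\begin{equation}\label{eq:goal}
\E\sum_i\psi_i(\sigma X_i)\le(\gamma+2)\int_0^\mu\big(d-\varphi(c)\big)\,dc.
\end{equation}

\emph{Step 1: smoothing.} Replace $\Phi_i$ by the function that vanishes at $0$ and has derivative
\[
\frac{\Phi_i(x+\epsilon)-\Phi_i(x)}{\epsilon}+\epsilon e^{-x}.
\]
This derivative is positive, continuous and non-increasing, and the new function converges uniformly to $\Phi_i$ as $\epsilon\to0$. Then $\mu$ and $\sigma(X)$ converge, and $\psi_i(u)=u\varphi_i(u)-\int_0^u\varphi_i$ converges locally uniformly. By Fatou's lemma it suffices to prove \eqref{eq:goal} when \eqref{eq:mono} holds and each $\varphi_i'$ is positive and continuous on $(0;\infty)$.

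\emph{Step 2: lowering all rates.} For $c\in[0;\mu]$, let $\sigma=\sigma(c,X)\ge0$ solve $\sum_i\varphi_i(c+\sigma X_i)=d$, and set
\[
J(c)=\sum_i\int_c^{c+\sigma X_i}(x-c)\,\varphi_i'(x)\,dx.
\]
Then $\E J(0)$ is the left side of \eqref{eq:goal}, and $J(\mu)=0$. The function $J$ is continuous on $[0;\mu]$ and continuously differentiable on $(0;\mu)$. Put
\[
a_i=\varphi_i'(c+\sigma X_i),\qquad Q_k=\sum_ia_iX_i^k,\qquad Q_k^{(j)}=\sum_{i\ne j}a_iX_i^k.
\]
Implicit differentiation gives $\partial\sigma/\partial c=-Q_0/Q_1$. Therefore
\begin{align}
-J'(c)&=d-\varphi(c)-\sum_i\sigma X_ia_i\Big(1-X_i\frac{Q_0}{Q_1}\Big)
=d-\varphi(c)+\sigma\,\frac{Q_0Q_2-Q_1^2}{Q_1}\notag\\
&\le d-\varphi(c)+\sum_j\frac{\sigma a_jQ_2^{(j)}}{Q_1},\label{eq:der}
\end{align}
where we used $Q_1^2\ge\sum_ja_j^2X_j^2$. Fix $c\in(0;\mu)$ and let $f_i(u)=\varphi_i(c+u)-\varphi_i(c)$. We claim that for every $j$
\begin{equation}\label{eq:claim}
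\E\,\frac{\sigma a_jQ_2^{(j)}}{Q_1}\le(\gamma+1)\,\E f_j(\sigma X_j).
\end{equation}
Since $\sum_jf_j(\sigma X_j)=d-\varphi(c)$, the claim bounds the expectation of the right side of \eqref{eq:der} by $(\gamma+2)(d-\varphi(c))$. That side is non-negative, so integrating over $c$ and applying Tonelli's theorem gives \eqref{eq:goal}.

\emph{Step 3: a change of variable.} If $M=1$, the left side of \eqref{eq:claim} is zero. Otherwise, consider the deterministic open interval
\[
I=\Big\{u>0:\ 0<d-\varphi(c)-f_j(u)<\sum_{i\ne j}f_i(\infty)\Big\}.
\]
Fix $(X_i)_{i\ne j}$. For $u\in I$ let $s=s(u)>0$ solve
\[
\sum_{i\ne j}f_i(sX_i)=d-\varphi(c)-f_j(u).
\]
The map $u\mapsto X_j=u/s(u)$ is an increasing bijection from $I$ onto $(0;\infty)$. Its inverse is $X_j\mapsto\sigma X_j$, and under this correspondence $\sigma=s(u)$ and $a_j=f_j'(u)$. From $s'(u)=-a_j/Q_1^{(j)}$ we get
\[
\frac{dX_j}{du}=\frac1s+\frac{X_ja_j}{sQ_1^{(j)}}=\frac{Q_1}{sQ_1^{(j)}}.
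\]
As $X_j$ has density $e^{-x}$, it follows that
\begin{equation}\label{eq:cov}
\E\,\frac{\sigma a_jQ_2^{(j)}}{Q_1}=\int_If_j'(u)\ \E\Big[e^{-u/s}\sum_{i\ne j}X_iw_i\Big]du,
\qquad w_i=\frac{X_if_i'(sX_i)}{\sum_{l\ne j}X_lf_l'(sX_l)}.
\end{equation}
Note that $\sum_{i\ne j}w_i=1$.

\emph{Step 4: association.} The functions
\[
g_i(x)=\frac{f_i'(x)}{x^{\gamma-1}}=\frac{\varphi_i'(c+x)}{(c+x)^{\gamma-1}}\Big(1+\frac cx\Big)^{\gamma-1}
\]
are positive and non-increasing, by \eqref{eq:mono} and $\gamma\ge1$. For $i\ne j$ we have
\[
\frac{e^{-u/s}\,w_i}{X_i^\gamma}=e^{-u/s}\Big(X_i^\gamma+\sum_{l\ne i,j}X_l^\gamma\,\frac{g_l(sX_l)}{g_i(sX_i)}\Big)^{-1}.
\]
Fix $u$ and all variables except $X_i$. By the argument used for \eqref{eq:sigma}, when $X_i$ increases $s$ does not increase and $sX_i$ does not decrease. So each ratio $g_l(sX_l)/g_i(sX_i)$ is non-decreasing in $X_i$, and the whole expression is non-increasing. Lemma~\ref{lem:cheb} gives $\E[e^{-u/s}X_iw_i]\le(\gamma+1)\E[e^{-u/s}w_i]$. Summing over $i\ne j$, the expectation inside the integral in \eqref{eq:cov} is at most
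\[
(\gamma+1)\,\E e^{-u/s(u)}=(\gamma+1)\Pr\big(X_j>u/s(u)\big)=(\gamma+1)\Pr(\sigma X_j>u).
\]
Finally, $\int_If_j'(u)\Pr(\sigma X_j>u)\,du\le\E f_j(\sigma X_j)$. This proves \eqref{eq:claim} and the upper bound.

\emph{Step 5: sharpness.} Take $n+1$ unit-size videos with $R(\tau)=(1-\tau)^{1/\gamma}$. Video $0$ has popularity $1$ and the others have popularity $p$. Let $C=n$, so that $d=1$. Leaving out video $0$ shows that $\Bopt\le\gamma/(\gamma+1)$. For $u\le p_i$ we have
\[
\varphi_i(u)=(u/p_i)^\gamma,\qquad\psi_i(u)=\frac{\gamma}{\gamma+1}\,\frac{u^{\gamma+1}}{p_i^\gamma}.
\]
The terms $\varphi_i(\sigma X_i)$ are positive and sum to $1$, so $\sigma X_i<p_i$ for all $i$. Hence \eqref{eq:exact} gives
\[
\frac{B_1}{\Bopt}\ge\E\,\frac{X_0^{\gamma+1}+p^{-\gamma}\sum_{i=1}^nX_i^{\gamma+1}}{\big(X_0^\gamma+p^{-\gamma}\sum_{i=1}^nX_i^\gamma\big)^{1+1/\gamma}}.
\]
Choose $p^\gamma=n\,\E X^\gamma/\epsilon$ and let $n\to\infty$. By the law of large numbers and Fatou's lemma, the lower limit is at least
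\[
\E\frac{X^{\gamma+1}}{(X^\gamma+\epsilon)^{1+1/\gamma}}+(\gamma+1)\,\E\frac{\epsilon}{(X^\gamma+\epsilon)^{1+1/\gamma}}.
\]
As $\epsilon\to0$ the first expectation tends to $1$. After the substitution $x=\epsilon^{1/\gamma}y$, the second one tends to
\[
\int_0^\infty(1+y^\gamma)^{-1-1/\gamma}dy=\Big[y\,(1+y^\gamma)^{-1/\gamma}\Big]_0^\infty=1.
\]
The ratio therefore approaches $\gamma+2$.
\end{proof}

To check Remark~\ref{rem:che}, take $\gamma=1$ and $n\to\infty$ in Step 5, so that $\Bopt=1/(2+2\epsilon)$. Che's approximation replaces $\sigma$ by the constant $s$ that solves $\epsilon s=\E(1-sX)^+$. As $\epsilon\to0$ we have $s\to\infty$ and $\E(1-sX)^+\sim1/(2s)$. The predicted traffic $\E\psi_0(sX)+\epsilon s^2$ thus tends to $\frac12+\frac12$, which is twice the limit of $\Bopt$.

\subsection{Proof of Theorem \ref{th:general}}

\begin{proof}[Proof of (a)]
Let $Y_i$ be the prefix of video $i$ stored by waterfilling, and let $Z_i$ be the rest of the video. Call $d_i$ the volume of $Z_i$ and let $\delta_i=\int_{Z_i}r\,dz$, so that $\sum_id_i=d$ and $\sum_i\delta_i=\Bopt$. Write $Z=\cup_iZ_i$. By \eqref{eq:P},
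\begin{equation}\label{eq:split}
B_1\le\Bopt+\sum_i\int_0^\infty\!\!\int_{Y_i}r^2e^{-rt}P_t(z)\,dz\,dt.
\end{equation}
Define
\[
H_i(t)=\int_{Y_i}re^{-rt}dz,\qquad h_i(t)=\int_{Y_i}re^{-rt}P_t(z)\,dz\le H_i(t).
\]

\emph{Step 1.} We first show that, whatever the retention rates,
\begin{equation}\label{eq:age}
\sum_i\int_0^\infty\frac{h_i(t)}{t}\,dt\le\Bopt.
\end{equation}
The volume of uncached bytes of age at most $t$ is $(d-D(t))^+$. By \eqref{eq:P}, its mean $F(t)$ is a Lipschitz function, and almost everywhere
\begin{equation}\label{eq:F1}
F'(t)=\int re^{-rt}P_t(z)\,dz=\sum_ih_i(t)+\int_Zre^{-rt}P_t(z)\,dz.
\end{equation}
Suppose that $\omega=d-D(t)>0$, and consider the bytes $z\in Z_i$ with $A_z\le t$ and $v(z)+D_{-i}(t)<d$. Up to endpoints, they are those with $D_i(t)<v(z)<\min\{d_i,D_i(t)+\omega\}$. Their volume is $\min\{(d_i-D_i(t))^+,\omega\}$. Since $\sum_i(d_i-D_i(t))=\omega$, these volumes sum to at least $\omega$. Taking expectations, and using the independence of $A_z$ and $D_{-i}(t)$,
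\begin{equation}\label{eq:F2}
F(t)\le\int_Z(1-e^{-rt})P_t(z)\,dz.
\end{equation}
Let $\xi(x)=1-(1+x)e^{-x}\ge0$. From \eqref{eq:F1}, \eqref{eq:F2} and $P_t\le1$ we get
\[
\sum_i\frac{h_i(t)}{t}\le\Big(\frac{F(t)}{t}\Big)'+\int_Z\frac{\xi(rt)}{t^2}\,dz.
\]
Since $0\le F\le d$, the first term on the right has integral at most $d/T$ over any interval $[\epsilon;T]$. The function $\xi(x)/x^2$ is the derivative of $-(1-e^{-x})/x$, so $\int_0^\infty\xi(rt)\,t^{-2}dt=r$. Letting $\epsilon\to0$ and $T\to\infty$ proves \eqref{eq:age}.

\emph{Step 2.} Fix a video for which $Y_i$ has positive volume. Along the video, $r(z)$ is non-increasing and $P_t(z)$ is non-decreasing. Chebyshev's association inequality for the measure $re^{-rt}dz$ on $Y_i$ gives
\begin{equation}\label{eq:two}
\int_{Y_i}r^2e^{-rt}P_t\,dz\le\frac{|H_i'|}{H_i}\,h_i
=\frac{|H_i'|}{H_i+\delta_i}\,h_i+\frac{|H_i'|}{H_i+\delta_i}\,\frac{\delta_i}{H_i}\,h_i.
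\end{equation}
Applying \eqref{eq:Gamma} to the whole video, at the argument $p_it$, yields $|H_i'|\le\Gamma(H_i+\delta_i)/t$. So the first term on the right of \eqref{eq:two} is at most $\Gamma h_i/t$. At times when $H_i\ge\Gamma\delta_i$, the second term is at most $h_i/t$. At the other times it is at most $\delta_i|H_i'|/(H_i+\delta_i)$. As $H_i$ is decreasing, the integral of this last expression over those times is at most $\delta_i\ln(1+\Gamma)$.

Summing over $i$ and using \eqref{eq:age}, the sum in \eqref{eq:split} is at most $(\Gamma+1+\ln(1+\Gamma))\Bopt$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Write $m=m_R$, fix $t>0$, and set $G=-tm'(t)/m(t)$ and $u=G/(4t)$. The function $m$ is a mixture of exponentials, hence log-convex, so $m(t/2)\ge e^{G/2}m(t)$.

Take one video of popularity $1$ and $L$ videos of popularity $a/L$, where $a\,m(0)=8m(t/2)/G$. Choose the cache size for which $t_C=t/2$, namely
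\[
C=\int_0^1(1-e^{-Rt/2})\,d\tau+L\int_0^1(1-e^{-aRt/(2L)})\,d\tau.
\]
As $L\to\infty$ the second term tends to $a\,m(0)t/2=m(t/2)/u$, which is strictly greater than $\int_{\{R>u\}}e^{-Rt/2}d\tau$. For large $L$ the cache can therefore hold the part $\{R>u\}$ of the first video. Hence
\[
\Bopt\le a\,m(0)+\int_{\{R\le u\}}R\,d\tau\le\frac{8m(t/2)}{G}+e^{ut}m(t)
\le\Big(\frac8G+e^{-G/4}\Big)m(t/2)\le\frac{10}{G}\,m(t/2).
\]
By Lemma~\ref{lem:copy}, $n$ copies of this catalog satisfy $\liminf B_1^{(n)}/n\ge m(t/2)$. The worst-case ratio is thus at least $G/10$, and we take the supremum over $t$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:off}}

\begin{proof}
In any time window, a policy must retrieve all the distinct requested bytes, except for a volume at most $C$ that it holds at the start. Partitioning time into windows of length $\theta$ gives
\begin{equation}\label{eq:off}
B_{\mathrm{off}}\ge\frac1\theta\Big(d-\int e^{-r\theta}dz\Big).
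\end{equation}
Let $m(t)=\int re^{-rt}dz$, and let $t_C$ solve $\int e^{-rt_C}dz=d$. The weights $e^{-rt_C}$ lie in $[0;1]$ and have total $d$. Among such weights, the integral of $r$ is minimized by selecting the lowest rates, so $m(t_C)\ge\Bopt$. Also, $-tm'(t)\le\Gamma m(t)$. For $\theta=(1+1/\Gamma)t_C$, the right side of \eqref{eq:off} is
\[
\frac1\theta\int_{t_C}^\theta m(t)\,dt\ge\frac{m(\theta)}{\Gamma+1}\ge\frac{(1+1/\Gamma)^{-\Gamma}m(t_C)}{\Gamma+1}\ge\frac{\Bopt}{e(\Gamma+1)}.
\]

Now assume \eqref{eq:cond} with $\gamma=1$ and take $\theta=2/\mu$. The function $(1-u/\mu)^+-e^{-2u/\mu}$ has zero integral over $(0;\infty)$, and it is first positive and then negative. Since $\varphi'=\sum_i\varphi_i'$ is non-increasing, its integral against $\varphi'$ is non-negative. Hence
\[
\int e^{-r\theta}dz\le\int(1-r/\mu)^+dz=d-\Bopt/\mu,
\]
and \eqref{eq:off} gives $B_{\mathrm{off}}\ge\Bopt/2$. The bounds on $B_1$ follow from Theorems~\ref{th:sharp} and~\ref{th:general}.
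\end{proof}

\subsection{Proof of Theorem \ref{th:K}}

\begin{proof}
Under the popularities $p_i/X_i$, cutting video $i$ at $\sigma X_i$ is optimal, while cutting all videos at $\mu$ is feasible. Thus $\sum_i\psi_i(\sigma X_i)/X_i\le\sum_i\psi_i(\mu)/X_i$. Since $\E[1/X]=1/(K-1)$,
\begin{equation}\label{eq:K}
\sum_i\E\,\frac{\psi_i(\sigma X_i)}{X_i}\le\frac{\Bopt}{K-1}.
\end{equation}
By \eqref{eq:mono}, the function
\[
\frac{\psi_i(u)}{u^{\gamma+1}}=\int_0^1x^\gamma\,\frac{\varphi_i'(ux)}{(ux)^{\gamma-1}}\,dx
\]
is non-increasing in $u$. By \eqref{eq:sigma}, the quantity
\[
\frac{\psi_i(\sigma X_i)}{X_i^{\gamma+1}}=\sigma^{\gamma+1}\,\frac{\psi_i(\sigma X_i)}{(\sigma X_i)^{\gamma+1}}
\]
is then non-increasing in $X_i$. Lemma~\ref{lem:cheb}, applied conditionally on the other variables, gives $\E\psi_i(\sigma X_i)\le(K+\gamma)\,\E[\psi_i(\sigma X_i)/X_i]$. With \eqref{eq:exact} and \eqref{eq:K}, we obtain $B_K\le\frac{K+\gamma}{K-1}\Bopt$.

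For the lower bound, take $n\ge2$ videos of unit size and unit popularity, with $R(\tau)=1-\tau$ and $d=1$. Then $\Bopt=1/(2n)$. The variable $\sigma X_i=X_i/\sum_jX_j$ has the Beta$(K,(n-1)K)$ law, so
\[
B_K=\frac n2\cdot\frac{K(K+1)}{nK(nK+1)}.
\]
The ratio $n(K+1)/(nK+1)$ tends to $1+1/K$.

For complete views, take $L$ unit-size videos of popularity $1$ and one of popularity $1/t$, with $C=L$. Choose $t$ such that $L\Pr(X>t)=\Pr(X\le1)$. Then $t_C=t$ and $\Bopt\le1/t$. By Lemma~\ref{lem:copy} the worst-case ratio is at least $t\Pr(X\le1)$, and $t\to\infty$ as $L\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:chunks}}

\begin{proof}
The tails generate the additive term. Any other byte $z$ is requested at the rate $\hat r(z)$ of its chunk, with $r(z)\le\hat r(z)\le\lambda r(z)$. A cache of size $C+\Delta$ that keeps whole chunks contains the first volume $C$ of the ranking. So it suffices to bound the traffic of the byte-level policy with cache size $C$ and the staircase rates $\hat r$. If all these bytes fit in the cache, that traffic is zero. Otherwise we apply Theorem~\ref{th:exact}.

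Let $z$ be a byte of video $i$ with $r(z)=u$. A byte $z'$ of video $j\ne i$ precedes $z$ in the perturbed ranking only if $\hat r(z')/X_j\ge\hat r(z)/X_i$, which implies $r(z')\ge uX_j/(\lambda X_i)$. The volume ahead of $z$ is thus at most $C+d-\varphi_i(u)-\sum_{j\ne i}\varphi_j(uX_j/(\lambda X_i))$. Define
\[
\rho_i(u)=\Pr\Big(\sum_{j\in\mc M}\varphi_j(uX_j/X_i)<d\Big).
\]
Since $\varphi_i(u)\ge\varphi_i(u/\lambda)$, byte $z$ is missed with probability at most $\rho_i(u/\lambda)$. By \eqref{eq:mono}, the traffic is at most
\[
\sum_i\int_0^\infty\lambda u\,\rho_i(u/\lambda)\varphi_i'(u)\,du
=\lambda^3\sum_i\int_0^\infty x\rho_i(x)\varphi_i'(\lambda x)\,dx
\le\lambda^{\gamma+2}\sum_i\int_0^\infty x\rho_i(x)\varphi_i'(x)\,dx.
\]
The last sum equals $B_K$ by Theorem~\ref{th:exact}.
\end{proof}

\subsection{Proof of Theorem \ref{th:adv}}

\begin{proof}
We use the phase decomposition of classical paging analysis \cite{sleator,fiat}. A phase ends with the request that brings the volume of distinct bytes requested in the phase above $C$, or with the $n$-th request. Let $y_{i,k}$ be the longest watch-time of video $i$ in phase $k$. We set it to $0$ if the video is not requested in that phase, if $k=0$, or if $k$ is beyond the last phase.

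Just before any request, the bytes already requested in its phase are all in the cache of chunk-LRU. So each byte is missed at most once per phase, and
\begin{equation}\label{eq:adv1}
T_{\mathrm{cLRU}}\le\E\sum_{k\ge1}\sum_iS_iy_{i,k}.
\end{equation}
If phase $k\ge1$ is not the last one, then $\sum_iS_iy_{i,k}>C$. During phases $k$ and $k+1$ any policy then retrieves at least
\[
\sum_iS_i\max\{y_{i,k},y_{i,k+1}\}-C\ge\sum_iS_i(y_{i,k+1}-y_{i,k})^+.
\]
The right side is a lower bound also for $k=0$, because the cache starts empty. Each phase belongs to at most two such pairs. Each sequence $(y_{i,k})_k$ starts and ends at $0$, so its total variation is twice its total increase. Therefore
\begin{equation}\label{eq:adv2}
\E\sum_{k\ge1}\sum_iS_i\,|y_{i,k+1}-y_{i,k}|\le4T_{\mathrm{off}}.
\end{equation}

Fix $\epsilon\in(0;1]$ and let $\eta=\epsilon/(4\kappa)$, which is less than $1$ since $\kappa\ge1$. Draw in advance an infinite i.i.d.\ list of watch-times for each video, to be revealed one request at a time. Condition on the history up to the end of phase $k$, which is a stopping time. The unused part of each list is still i.i.d., and $y_{i,k+1}$ is either $0$ or the maximum of an initial segment of the unused list of video $i$.

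Write $y=y_{i,k}$ and suppose that $R_i(y)\ge\epsilon$. The first unused watch-time that exceeds $y-\eta$ falls in $(y-\eta;y+\eta]$ with probability at most $2\kappa\eta/\epsilon=1/2$. If it does not, then the maxima of all initial segments are at distance at least $\eta$ from $y$. In that case, whatever the adversary does, $|y_{i,k+1}-y|\ge\min\{y,\eta\}\ge\eta y$. Hence
\[
\E\big[y_{i,k}\mathbf 1\{R_i(y_{i,k})\ge\epsilon\}\big]\le\frac{8\kappa}{\epsilon}\,\E|y_{i,k+1}-y_{i,k}|.
\]
If instead $R_i(y_{i,k})<\epsilon$, then phase $k$ contains a request for video $i$ whose watch-time satisfies $R_i(b)<\epsilon$. Each request has this property with conditional probability $\epsilon$, because $R_i(b)$ is uniform. These terms contribute at most $\epsilon V$ to \eqref{eq:adv1}. With \eqref{eq:adv2} we obtain
\[
T_{\mathrm{cLRU}}\le\frac{32\kappa}{\epsilon}\,T_{\mathrm{off}}+\epsilon V.
\]
If $32\kappa T_{\mathrm{off}}\le V$, take $\epsilon=\sqrt{32\kappa T_{\mathrm{off}}/V}$ and note that $2\sqrt{32}<12$. Otherwise the claim follows from $T_{\mathrm{cLRU}}\le V$.

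For the lower bound, take $M$ unit-size videos with uniform watch-times. Request them cyclically, each one $\ell\ge2$ times in a row, and let $C=M(\ell-1)/(\ell+1)$. Storing the same prefix of every video costs $2/(\ell+1)^2$ per request, plus the initial filling.

Each run of $\ell$ requests covers a prefix of mean length $\ell/(\ell+1)$. By the law of large numbers, the other videos cover more than $C$ between two runs of a given video, with probability tending to $1$ as $M\to\infty$. On this event the video is entirely evicted, and its next run retrieves the whole prefix that it covers. Letting the number of cycles and then $M$ grow, we get $T_{\mathrm{cLRU}}/V\ge1/(\ell+1)-o(1)$ and $T_{\mathrm{off}}/V\le2/(\ell+1)^2+o(1)$. Since $1/\sqrt2>0.7$ and $\ell$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
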